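# Recommendation Subgraphs Without a Known Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A website can steer visitors to its rarely seen pages by linking to them from popular ones. In the $(c,a)$-recommendation subgraph problem of Antikacioglu, Ravi and Sridhar, each popular page displays $c$ of its candidate links, and a page counts as discovered once it receives $a$ links. Their greedy algorithm is within a factor $a+1$ of optimal. The layout of the site fixes $c$, but the target $a$ has to be guessed.

We determine how well one subgraph can serve all targets $a\le A$ at once, in the worst case over candidate graphs and ignoring rounding. For $c,A\ge2$ the best factor is $\Theta(c(A^{1/c}-1))$, with absolute constants. A greedy algorithm with prices attains it, and the lower bound holds even with unlimited computation. For $c=1$ the best factor is $(1+o(1))A/\ln A$. Ruling out a similar logarithmic saving for $c\ge2$ is the main technical step.

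For fixed $c$ and $q\ge2$, serving just the $q$ consecutive targets ending at $A$ costs a factor $A^{\gamma+o(1)}$, where $\gamma=(1+c+\dots+c^{q-2})/(1+c+\dots+c^{q-1})$. If each target need only be served in expectation, the best factor is $(1+o(1))\ln A$ for every $c$. Apart from the greedy bound, our upper bounds are existence results.

## 1 Introduction

### 1.1 Links for Discovery

Most visits to a large retail site go to a small part of its catalog. Antikacioglu, Ravi and Sridhar [1] proposed choosing recommendation links so as to expose as much of the remainder as possible. Their input is a bipartite graph of candidate links from popular pages $L$ to undiscovered pages $R$. Each vertex of $L$ keeps $c$ links, and a solution scores one point for each vertex of $R$ that receives at least $a$. Their guarantee for arbitrary graphs is that a one-pass greedy algorithm scores at least a $1/(a+1)$ fraction of the optimum.

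### 1.2 Choosing the Target

The budget $c$ is a number of slots on a screen. The target $a$ is a hypothesis about how visitors behave, and the authors of [1] note that it is the harder of the two to estimate. A site owner would therefore like one set of links that is good for every plausible target.

One might expect nearby targets to have nearly the same solutions. We show that they need not. For fixed $c$, uncertainty between $A-1$ and $A$ already forces a loss that is polynomial in $A$.

### 1.3 Our Contributions

Let $\rho_c(A)$ be the best factor that one subgraph can always achieve for all targets $1,\dots,A$. Section 3 gives the formal definition. We prove the following.

1. **Two or more links.** For all $c,A\ge2$, $\rho_c(A)=\Theta(c(A^{1/c}-1))$ with absolute constants. The upper bound takes $O(A|E|)$ arithmetic operations (Theorems 1 and 9).
2. **One link.** As $A\to\infty$, $\rho_1(A)=(1+o(1))A/\ln A$ (Theorems 2 and 11).
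3. **A few targets.** For fixed $c$ and $q$, we find the exact exponent of $A$ for $q$ consecutive targets. For two targets it is $1/(c+1)$ (Theorems 3 and 10).
4. **Guarantees in expectation.** For a distribution over subgraphs, the best factor is $(1+o(1))\ln A$ for every $c$ (Theorems 4 and 5).
5. **A known target.** The greedy algorithm of [1] keeps its guarantee on every prefix of the catalog. The best such guarantee is given by items 1 and 2 with $A=a$, even if the whole catalog is known in advance (Corollary 12).

None of the lower bounds uses a complexity assumption.

## 2 Related Work

The closest work is [1], where the target is given. Antikacioglu and Ravi [2] later used network flows to minimize the deviation from prescribed in-degrees. We know of no earlier bounds for serving several thresholds at once.

For one target and $c=1$, the problem contains $a$-set packing. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this has no polynomial-time $o(a)$-approximation [3]; see [4] for a better constant. For packing sets of size $k$ under capacity $c$, Bansal et al. [5] give an $O(k^{1/c})$-approximation and a matching integrality gap. Tröbst and Udwani [6] show that online hypergraph matching has ratio $\Theta(k)$, or $(1+o(1))\ln k$ fractionally. These lower bounds come from limited time, a weak relaxation or an unknown future. Ours show that no good subgraph exists.

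Simultaneous optimization is well understood for convex costs and concave profits [7, 8], but a threshold is neither. Hartline and Sharp [9] study solutions that grow along a known sequence of instances, which is the setting of item 5.

Our constructions are related to *bi-holes*, independent sets that are large on both sides of a bipartite graph. At maximum degree $\Delta$, their guaranteed density is of order $\ln\Delta/\Delta$ [10, 11]. Dhawan [12] obtains a similar logarithmic gain in $k$-partite $k$-uniform hypergraphs. Our proofs for $c=1$ extend the sampling and first-moment arguments for bi-holes to many levels. In contrast, Lemma 8 gives two-colored hypergraphs with no logarithmic gain.

We also borrow three standard tools: exponential prices [13], geometric scales with a random offset [14], and random dispersers [15]. In particular, Theorem 1 is a direct adaptation of the method of [13].

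## 3 Our Model

### 3.1 The Universal Recommendation Subgraph Problem

Let $G=(L,R,E)$ be a finite bipartite graph. From now on, *page* means a vertex of $R$. A subgraph $H$ is *feasible* if $\deg_H(u)\le c$ for all $u\in L$. Write

$$N_a(H)=|\{v\in R:\deg_H(v)\ge a\}|,\qquad \mathrm{OPT}_a=\max_{H\text{ feasible}}N_a(H).$$

A feasible $H$ is **$\rho$-universal** for a set $\mathcal T$ of targets if

$$N_a(H)\ge\lfloor \mathrm{OPT}_a/\rho\rfloor\quad\text{for every }a\in\mathcal T .$$

Let $\rho_c(\mathcal T)$ be the infimum of the $\rho$ for which every graph has such a subgraph, and put $\rho_c(A)=\rho_c(\{1,\dots,A\})$.

The floor excludes obstructions caused by very small optima. Our hard instances have arbitrarily large optima, so neither the floor nor any fixed additive error affects the lower bounds.

In [1], all left vertices have the same degree $d>c$. We can arrange this by adding pages of degree one, which affects no target above $1$. Our only hard instance that uses target $1$ is already left-regular.

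### 3.2 Stars and Packings

An *$a$-star* is a page together with $a$ of its candidate links. A *packing* is a set of stars on distinct pages that uses each left vertex at most $c$ times. Thus $\mathrm{OPT}_a$ is the largest size of a packing of $a$-stars.

If a collection of stars uses each left vertex at most $c$ times, its union is feasible even when pages repeat. Two stars *meet* if they share a left vertex.

### 3.3 The Bounds at a Glance

| Requirement | Best factor |
|---|---|
| All targets up to $A$, with $c,A\ge2$ | $\Theta(c(A^{1/c}-1))$ |
| All targets up to $A$, with $c=1$ | $(1+o(1))A/\ln A$ |
| Targets $A-q+1,\dots,A$, with $c,q$ fixed | $A^{s_{q-1}/s_q+o(1)}$ |
| All targets up to $A$, each in expectation | $(1+o(1))\ln A$ |

Here and below, $s_0=0$ and $s_i=1+cs_{i-1}=1+c+\dots+c^{i-1}$. The notation $o(1)$ refers to $A\to\infty$.

## 4 Algorithms for Universal Subgraphs

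The first algorithm is efficient. The other three start from optimal packings for the individual targets, and we use them only to prove existence.

### 4.1 The Priced Greedy Algorithm

Fix $\theta>0$ and put $\beta=(1+A/\theta)^{1/c}$. A left vertex that has used $j$ links has price $p(j)=\theta(\beta^j-1)/A$.

> **Algorithm 1.** For $a=A,A-1,\dots,1$, scan the pages not yet accepted. If a page has $a$ neighbors of total price less than $1$, accept it with those links and update their prices.

Since $p(c)=1$, the output is feasible. With linear-time selection of the cheapest neighbors, each phase takes $O(|E|)$ operations.

**Theorem 1.** *For every $a\le A$, the output satisfies*
$$\mathrm{OPT}_a\le\bigl(1+(1+\theta)c(\beta-1)\bigr)N_a(H).$$

*Proof.* We have $p(j+1)-p(j)=(\beta-1)(p(j)+\theta/A)$. Each acceptance therefore raises the sum of all prices by at most $(\beta-1)(1+\theta)$.

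Suppose $N$ pages have been accepted by the end of phase $a$. Each has degree at least $a$. Prices never fall, so any $a$ neighbors of any other page now cost at least $1$ in total. Sum this inequality over the unaccepted pages of an optimal packing. Each left vertex is counted at most $c$ times, so $\mathrm{OPT}_a-N\le c(\beta-1)(1+\theta)N$. ∎

The function $c(x^{1/c}-1)=\int_1^x y^{1/c-1}\,dy$ is concave, vanishes at $1$ and is at least $\ln x$. Taking $\theta=1$ therefore gives $\rho_c(A)=O(c(A^{1/c}-1))$ for all $A\ge2$. As $\theta\to\infty$, the bound tends to the factor $A+1$ of [1].

### 4.2 The Lookahead Algorithm

When $c=1$, we can save a logarithm by choosing stars for each target with the next target in view.

**Theorem 2.** $\rho_1(A)\le(1+o(1))A/\ln A$.

*Proof.* Fix $\epsilon>0$ and let $A$ be large. Put $\rho=\lceil(1+\epsilon)A/\ln A\rceil$ and $t=\lceil\ln^2A\rceil$. For each $i\ge0$ with $\rho t^i\le\mathrm{OPT}_1$, let $a_i\le A$ be the largest target with $\mathrm{OPT}_{a_i}\ge\rho t^i$. Fix a packing $F_i$ of $\rho t^i$ stars of size $a_i$.

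We will choose $K_i\subseteq F_i$ with $|K_i|=t^{i+1}$ so that no two chosen stars meet. Their union is $\rho$-universal. Indeed, if $\rho t^i\le\mathrm{OPT}_a<\rho t^{i+1}$, then $a\le a_i$ and $K_i$ supplies enough pages. If $\mathrm{OPT}_a<\rho$, nothing is required.

We maintain the invariant that at least $t^{i+2}$ stars of $F_i$ meet nothing in $K_0,\dots,K_{i-1}$. It holds for $i=0$ because $\rho\ge t^2$. Put $k=t^{i+1}$, fix a set $\Phi$ of $tk$ such stars, and let $K_i$ be a uniformly random $k$-subset of $\Phi$. If $F_i$ is the last packing, we are done.

Otherwise, let $Y$ be the set of stars of $F_{i+1}$ that meet nothing in $K_0,\dots,K_{i-1}$. A star meets at most $A$ members of a packing, so
$$|Y|\ge\rho k-2At^i=(1-o(1))\rho k.$$
Let $d_f$ be the number of stars of $\Phi$ that meet $f\in Y$. Then $\sum_f d_f\le Atk$. Drawing $K_i$ one star at a time shows that it avoids $f$ with probability at least $\bigl(1-\frac{d_f}{(t-1)k}\bigr)_+^k$. This is convex in $d_f$, so the expected number of avoided stars is at least

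$$|Y|\Bigl(1-\frac{At}{(t-1)|Y|}\Bigr)_+^{k}=|Y|\,e^{-(1+o(1))A/\rho}=k\,A^{\epsilon/(1+\epsilon)-o(1)}\ge kt^2 .$$

Here we used $A/(\rho k)\le1/\ln A$, and the error terms are uniform in $i$ and $G$. Some choice of $K_i$ therefore preserves the invariant. ∎

### 4.3 The Clustering Algorithm

With few targets, we group those whose optima are close and sample from one packing per group.

**Theorem 3.** *If $\mathcal T\subseteq\{1,\dots,A\}$ has $q\ge2$ elements, then $\rho_c(\mathcal T)\le10cq^2A^{s_{q-1}/s_q}$.*

*Proof.* Put $\lambda=A^{1/s_q}$, $m=\lambda^{s_{q-1}}$ and $\rho=10cq^2m$. Note that $A=\lambda m^c$. Discard the targets with $\mathrm{OPT}_a<\rho$. List the others in decreasing order, so that their optima are nondecreasing.

A *group* is a consecutive run in this list. Its *span* is its last optimum divided by its first. The *gap* between adjacent groups is the first optimum of the later group divided by the last optimum of the earlier one. Starting from singletons, merge adjacent groups of spans $g,g'$ whenever their gap is less than $\lambda\max(g,g')^{c-1}$.

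By induction, a group of $r$ targets has span at most $\lambda^{s_{r-1}}$. Indeed, merging groups of sizes $r\ge r'$ gives an exponent of at most
$$s_{r-1}+s_{r'-1}+1+(c-1)s_{r-1}=s_r+s_{r'-1}\le s_{r+r'-1}.$$
So all spans are at most $m$.

When merging stops, let group $i$ have first optimum $\nu_i$ and span $g_i$. For $i<j$ and $i\le h\le j$, one of the gaps between groups $i$ and $j$ is adjacent to group $h$. Hence
$$\nu_j\ge\nu_i\,g_i\,\lambda\,g_h^{c-1}.\tag{1}$$

Let $F_i$ be an optimal packing for the first target of group $i$, and put $k_i=\lfloor\nu_ig_i/\rho\rfloor\ge1$. It suffices to keep $k_i$ stars of each $F_i$ within the budgets. Independently for each $i$, sample a uniform subset of $F_i$ of size $2k_i\le\nu_i$.

A *conflict* is a left vertex together with $c+1$ sampled stars that use it. Their group indices $i=i_0\le\dots\le i_c=j$ satisfy $i<j$, because each $F_i$ is a packing. For every conflict, delete one of its stars in group $j$.

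For a given index sequence there are at most $A\nu_ic^c$ potential conflicts. Each is sampled with probability at most $\prod_{r=0}^c(2g_{i_r}/\rho)$. Apply (1) with the $h\in[i,j]$ of largest span. The expected number of these conflicts is at most
$$2(2c)^c\,\frac{A}{\lambda\rho^c}\cdot\frac{\nu_jg_j}{\rho}\le4(5q^2)^{-c}k_j .$$
At most $q^c$ sequences end in $j$, so group $j$ loses fewer than $k_j/q$ stars in expectation. By Markov's inequality and a union bound, with positive probability every group $j$ loses at most $k_j$. ∎

### 4.4 The Random Offset Algorithm

If guarantees in expectation suffice, we can serve a few widely spaced targets almost perfectly and choose them at random.

**Theorem 4.** *For all $c\ge1$ and $A\ge2$, every graph has a distribution over feasible subgraphs such that $\mathbb E\,N_a(H)\ge\mathrm{OPT}_a/(\ln A+\ln\ln A+O(1))$ for all $a\le A$.*

*Proof.* Put $t=(A+1)(2+\ln A)$. Choose $\xi$ uniformly in $[0,1)$ and let $z_i=t^{i+\xi}$. For each $i\ge-1$ with $z_i\le\mathrm{OPT}_1$, let $a_i\le A$ be the largest target with $\mathrm{OPT}_{a_i}\ge z_i$. Take a packing $F_i$ of $a_i$-stars whose size is $\lfloor z_i\rfloor$ or $\lceil z_i\rceil$, chosen at random with mean $z_i$.

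Add the packings in order of increasing $i$. At each overloaded left vertex, discard new stars until its budget is respected. Each earlier link causes at most one discard from $F_i$, so at least $|F_i|-A\sum_{h<i}|F_h|$ stars of $F_i$ survive. Given $\xi$, this has mean at least $z_i(1-A/(t-1))$.

Fix $a$ with $\mathrm{OPT}_a\ge1$ and take the largest $i$ with $z_i\le\mathrm{OPT}_a$. Then $a_i\ge a$, and $\log_t(\mathrm{OPT}_a/z_i)$ is uniform in $[0,1)$. Therefore
$$\frac{\mathbb E\,N_a(H)}{\mathrm{OPT}_a}\ge\frac{1-1/t}{\ln t}\Bigl(1-\frac A{t-1}\Bigr)=\frac{1+\ln A}{(2+\ln A)\ln t},$$
which is the claimed bound. ∎

## 5 Lower Bounds for Universal Subgraphs

By Theorem 4, averaging over a fixed distribution of targets can only prove a logarithmic lower bound. To prove more, we must choose the failing target after seeing the subgraph.

### 5.1 Layered Graphs

A graph is *layered* if its pages are split into levels $R_0,\dots,R_{q-1}$ such that every page of $R_j$ has degree exactly $A-j$, and every left vertex has at most $c$ neighbors in each level.

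For a feasible $H$, put $X_j=\{v:\deg_H(v)\ge A-j\}$, so that $|X_j|=N_{A-j}(H)$. The *loss* of a page $v$ is $\deg_G(v)-\deg_H(v)$. We use the following facts throughout.

- Keeping all links into $R_j$ is feasible, so $\mathrm{OPT}_{A-j}\ge|R_j|$.
- We have $X_j\subseteq X_{j+1}$ and $X_j\subseteq R_{\le j}:=R_0\cup\dots\cup R_j$.
- A page of $X_j\cap R_h$ has loss at most $j-h$.

**Theorem 5.** *For all $c$ and $A$, $\rho_c(A)\ge\sum_{a=1}^A1/a$. The same bound holds for guarantees in expectation.*

*Proof.* Let $l=|L|$ be a large multiple of $A!$. For each $a\le A$, split $L$ into sets of size $a$, and for each set create $c$ pages with that neighborhood. This graph is layered, and $\mathrm{OPT}_a\ge cl/a$. Every feasible $H$ has at most $cl$ links, so $\sum_aN_a(H)\le cl$. Sum the required guarantees over $a$ and let $l\to\infty$. ∎

The next lemma converts set systems into layered graphs. Sets are repeated so that pages cannot evade them by accepting a small loss.

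**Lemma 6.** *Let $R_0,\dots,R_{q-1}$ be disjoint nonempty sets, with $q\le A/2$. Let $\mathcal S_1,\dots,\mathcal S_{q-1}$ be families of subsets of their union, each subset having at most $c$ elements in each $R_h$. Suppose that*
$$\sum_jc(c+2)\,j\,|\mathcal S_j|\le\frac A4\min_h|R_h|.\tag{2}$$
*Then there is a layered graph whose level $j$ consists of at least half of $R_j$, in which every feasible $H$ satisfies $|S\cap X_j|\le c$ for all $j$ and all $S\in\mathcal S_j$.*

*Proof.* For each $S\in\mathcal S_j$, create $(c+2)j$ left vertices adjacent to $S$. By (2), the average degree in each $R_h$ is at most $A/4$. Delete the pages of degree above $A/2$. At least half of each level remains. Add private neighbors to raise each degree in level $h$ to $A-h$.

Suppose $S\in\mathcal S_j$ contains $c+1$ pages of $X_j$. Each left vertex created for $S$ omits a link to one of them, so their total loss is at least $(c+2)j$. But each has loss at most $j$, a contradiction. ∎

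### 5.2 The Block Construction

We start with the usual random disperser.

**Lemma 7.** *Let $N\le N'$ be positive integers and let $0<\kappa\le N$. There is a set of at most $3\frac{NN'}{\kappa}\ln\frac{eN'}{\kappa}$ pairs in $[N]\times[N']$ that intersects $X\times Y$ whenever $X\subseteq[N]$ and $Y\subseteq[N']$ both have size at least $\kappa$.*

*Proof.* Rounding up, assume $\kappa$ is an integer. Sample $\lceil2\frac{NN'}\kappa\ln\frac{eN'}\kappa\rceil$ independent uniform pairs. They miss a given $\kappa\times\kappa$ rectangle with probability less than $(eN'/\kappa)^{-2\kappa}$. There are at most $(eN'/\kappa)^{2\kappa}$ such rectangles. ∎

The logarithm of the inverse density in this bound is what we must avoid. We do so by applying the lemma to blocks of every size. A spread-out set occupies many large blocks, so its density at that scale is high. A concentrated set is caught by small blocks, which are cheap when $c\ge2$.

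**Lemma 8.** *Let $c\ge2$ and let $B\ge c$ be a power of two. Let $U,V$ be disjoint ordered sets whose sizes are positive multiples of $B$, with $|U|\le|V|$. Put $k=|U|/B$ and $\Lambda=\ln(e|V|/|U|)$. There is a family $\mathcal E$ of at most*
$$120\,\Lambda\,|V|\,B^c/(c-2)!$$
*subsets of $U\cup V$ with the following properties.*

1. *Each member has at most $c$ points on each side, and its points in $U$ lie among $B$ consecutive ones.*
2. *For every weighting $w:U\cup V\to\{0,1,\dots,c\}$ with $w(U),w(V)\ge9ck$, some member has weight at least $c+1$.*

*Proof.* **Construction.** For each $b=B2^{-h}\in\{1,2,4,\dots,B\}$, split both sides into consecutive *$b$-blocks* of $b$ points, and put $k_b=k2^{-h/2}$. Apply Lemma 7 to the $b$-blocks of $U$ and of $V$, with $\kappa=k_b$. The number of pairs of blocks it selects is at most
$$3\frac{B|V|}{b^2}2^{h/2}\Bigl(\Lambda+\frac{3h}2\ln2\Bigr)\le3\frac{B|V|}{b^2}2^{h/2}\Lambda(1+2h).$$
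For each selected pair, include in $\mathcal E$ every set formed by $\min(b,c)$ points of either block and one point of the other. Property 1 is immediate.

**Size.** The number of sets contributed by one pair is at most
$$2b\binom b{\min(b,c)}\le2b^3\binom B{c-2}\le\frac{2b^3B^{c-2}}{(c-2)!}.$$
Summing over the scales gives
$$|\mathcal E|\le\frac{6\Lambda|V|B^c}{(c-2)!}\sum_{h\ge0}(1+2h)2^{-h/2},$$
and the last sum is less than $20$.

**Property 2.** Call a block *heavy* if its weight is at least $c$, and *light* otherwise. We first prove the following.

> $(*)$ If a side has fewer than $k_{b'}$ heavy $b'$-blocks for every $b'\le b$, then its heavy $b$-blocks have total weight less than $7ck$.

Assign each point of a heavy $b$-block to the smallest heavy block containing it. A heavy singleton receives weight at most $c$. A larger heavy block receives only points from its light halves, and so receives weight less than $2c$. The total is at most $2c\sum_{b'}k_{b'}\le2ck/(1-2^{-1/2})<7ck$. This proves $(*)$.

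The light $B$-blocks of $U$ have total weight less than $ck$, while $w(U)\ge9ck$. By $(*)$, there is a scale $b$ at which some side has at least $k_b$ heavy blocks. Take the smallest such $b$.

We claim that the other side has at least $k$ blocks of positive weight at this scale. For $b=1$ this holds because each point has weight at most $c$. For $b>1$, minimality lets us apply $(*)$ at scale $b/2$. The light $(b/2)$-blocks of that side then carry weight more than $2ck$. More than $2k$ of them have positive weight, and these lie in more than $k$ blocks of size $b$.

Since $k\ge k_b$, some selected pair consists of a heavy block and a block of positive weight. The $\min(b,c)$ heaviest points of the first have total weight at least $c$. Adding a point of positive weight from the second gives the required member of $\mathcal E$. ∎

### 5.3 Two or More Links per Page

Lemma 8 will supply the factor $A^{1/c}$. To gain the further factor $c$, we force the subgraph to use $c$ small levels and stack them in columns that compete for the same left vertices.

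**Theorem 9.** *There is an absolute constant $C$ with the following property. If $c\ge2$ and $A^{1/c}\ge4C$, then*
$$\rho_c(\mathcal T)\ge\frac{cA^{1/c}}{144\,C}$$
*for a set $\mathcal T$ of $O(\log A)$ consecutive targets ending at $A$. Consequently, $\rho_c(A)=\Theta(c(A^{1/c}-1))$ for all $c,A\ge2$.*

*Proof.* **Levels.** We fix $C\ge4$ below. Let $m$ be the largest power of two not exceeding $cA^{1/c}/C$, so that $m\ge2c$. Put $B_i=m2^{-i}$, and let $T\ge1$ be the largest index with $B_T\ge c$. Let $n$ be a large multiple of $2^cm$.

There are $c$ *base* levels and $T$ *upper* levels, of sizes
$$|R_j|=n2^{j-c+1}\quad(0\le j<c),\qquad |R_{c-1+i}|=cn2^i\quad(1\le i\le T).$$
The number of levels is $q=c+T=O(\log A)$. Since $A\ge(Cm/c)^c$, we also have $q\le c+m/c\le A/2$.

**Columns and sets.** Number the pages of each base level from $0$. For $z\in U=\{0,\dots,n-1\}$, *column* $z$ consists of page $z\bmod|R_j|$ of each base level $R_j$. Any $m$ consecutive columns are disjoint. A page of base level $h$ lies in exactly $2^{c-1-h}$ columns.

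Let $V_i$ be the union of the first $i$ upper levels, in any order. Then $n\le|V_i|\le cn2^{i+1}$. Apply Lemma 8 to $U$, $V_i$ and $B_i$. In each resulting set, replace the points of $U$ by their columns, and call the new family $\mathcal S_{c-1+i}$. Each of its sets has at most $c$ pages in each level. The families $\mathcal S_j$ with $j<c$ are empty.

The smallest level is $R_0$, and in the $i$th application $\Lambda\le c+i+1$. Hence
$$\frac1{|R_0|}\sum_jc(c+2)j|\mathcal S_j|\le\frac{120c^2(c+2)(2m)^c}{(c-2)!}\sum_{i\ge1}(c+i)^22^{-i(c-1)}=O(c^7)\Bigl(\frac{2em}c\Bigr)^c .$$
The series is $O(c^2)$ because $c\ge2$. For a sufficiently large absolute $C$, the right side is at most $\frac14(Cm/c)^c\le A/4$. So Lemma 6 gives a layered graph with $\mathrm{OPT}_{A-j}\ge|R_j|/2$ for all $j$.

**Every subgraph fails some target.** Put $\delta=36/m$. Suppose a feasible $H$ has $|X_j|\ge\delta|R_j|$ for every $j$. Let $P$ be the set of base pages, so $|P|<2n$. Choose the least $i\ge1$ such that
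$$|X_{c-1+i}\cap P|<\delta cn2^{i-1}.$$
Such an $i\le T$ exists, because $\delta cn2^{T-1}=18cn/B_T>9n$.

Put $X=X_{c-1+i}$. Let the weight of a column be the number of its pages in $X$. Give a page of $V_i$ weight $1$ if it is in $X$, and weight $0$ otherwise. The threshold in Lemma 8 is $9cn/B_i=\delta cn2^{i-2}$, and we check that both sides reach it.

For the upper side, $w(V_i)=|X\setminus P|\ge\delta cn2^{i-1}$.

For the base side with $i\ge2$, minimality of $i$ gives
$$w(U)\ge|X\cap P|\ge|X_{c-2+i}\cap P|\ge\delta cn2^{i-2}.$$

For the base side with $i=1$, we use all $c$ base targets. For each $j<c$,
$$\sum_{h\le j}|X\cap R_h|\ge|X_j|\ge\delta n2^{j-c+1}.$$
Multiplying by $2^{c-1-j}$ and summing over $j$ gives
$$\delta cn\le\sum_{h<c}2^{c-h}|X\cap R_h|=2w(U),$$
as required.

Lemma 8 now supplies a member of weight at least $c+1$. Its columns are disjoint, so the corresponding set in $\mathcal S_{c-1+i}$ contains at least $c+1$ pages of $X$. This contradicts Lemma 6.

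Every feasible $H$ therefore has $N_{A-j}(H)<2\delta\,\mathrm{OPT}_{A-j}$ for some $j$. Letting $n\to\infty$ gives $\rho_c(\mathcal T)\ge m/72\ge cA^{1/c}/(144C)$.

**The remaining range.** If $A^{1/c}<4C$, then $c(A^{1/c}-1)\le A^{1/c}\ln A<4C\ln A$, and Theorem 5 gives the lower bound. Theorem 1 gives the upper bound in both ranges. ∎

The left vertices of this construction have at most $c^2+1$ candidates. For example, choosing two links out of five already forces a factor $\Omega(\sqrt A)$.

### 5.4 A Few Targets

With few levels available, we make their sizes grow as fast as the degree bound permits.

**Theorem 10.** *Fix $c\ge1$ and $q\ge2$. As $A\to\infty$,*
$$\rho_c(\{A-q+1,\dots,A\})=\Omega\bigl((A/\ln A)^{s_{q-1}/s_q}\bigr).$$

*Proof.* Constants here may depend on $c$ and $q$. Let $\lambda\ge2c$ be a power of two, put $m=\lambda^{s_{q-1}}$, and let $n$ be a large multiple of $m$. Take $|R_i|=n\lambda^{s_i}$ and $U=R_0$. For $1\le i<q$, put $V_i=R_1\cup\dots\cup R_i$ and $B_i=m/\lambda^{s_{i-1}}\ge\lambda$.

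If $c\ge2$, let $\mathcal S_i$ be the family given by Lemma 8 for $U,V_i,B_i$. If $c=1$, use the pairs given by Lemma 7 for $U\times V_i$ with $\kappa=n/B_i$. In both cases
$$|\mathcal S_i|=O(|V_i|B_i^c\ln\lambda)=O(n\lambda^{s_q}\ln\lambda),$$
because $s_i+cs_{q-1}-cs_{i-1}=s_q$. We can therefore satisfy (2) with $\lambda^{s_q}=\Theta(A/\ln A)$ and apply Lemma 6.

Put $\delta=18c/m$, and suppose $|X_i|\ge\delta|R_i|$ for all $i$. Take the least $i$ with $|X_i\cap U|<\delta|R_i|/2$. It exists because $\delta|R_{q-1}|/2>n$, and it is positive because $X_0\subseteq U$. Both $X_i\cap U$ and $X_i\cap V_i$ then have size at least $\delta|R_{i-1}|/2=9cn/B_i$.

Some set of $\mathcal S_i$ thus contains $c+1$ pages of $X_i$, a contradiction. As before, the factor is at least $1/(2\delta)=m/(36c)$. ∎

### 5.5 One Link per Page

For the sharp constant we cannot afford to repeat sets as in Lemma 6. Instead we find a target at which the average loss must be small.

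**Theorem 11.** $\rho_1(A)\ge(1-o(1))A/\ln A$.

*Proof.* **Construction.** Fix a rational $\epsilon\in(0,1/10)$ and let $A$ be large. Put
$$t=1+\epsilon,\quad W=\lceil2\log_tA\rceil,\quad T=3W,\quad D=A-T,\quad \delta=(1+5\epsilon)\frac{\ln A}A .$$
Choose a large $n$ such that $n_j=nt^j$ is an integer for $0\le j\le T$.

Independently for each such $j$, partition $\{1,\dots,Dn_j\}$ uniformly at random into $n_j$ labeled sets of size $D$. These are the *shared* neighborhoods of the pages of $R_j$. Give each of these pages $T-j$ private neighbors as well. The resulting graph is layered.

For a set $F$ of pages, let $Z(F)$ be $D|F|$ minus the size of the union of their shared neighborhoods. Since $c=1$, the total loss of $F$ in any feasible subgraph is at least $Z(F)$.

Write $F_{\le j}=F\cap R_{\le j}$. Call $F\subseteq R_{\le I}$ a *$(\sigma,I)$-set* if $|F|=\lceil\sigma n_I\rceil$ and $|F_{\le j}|\ge\sigma n_j$ for all $I-W\le j\le I$.

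**Claim.** With probability tending to $1$ as $n\to\infty$, the following holds for $\sigma\in\{\delta,\delta\ln^2A\}$ and $W\le I\le T$. Every $(\sigma,I)$-set $F$ with
$$Z(F_{\le j})\le T|F_{\le j}|\quad\text{for all }j\tag{3}$$
satisfies $Z(F)>\epsilon^2A\sigma|F|$.

To prove this, fix $F$ and put $M=|F|$ and $k_j=|F\cap R_j|$. Reveal the levels in order. Let $Z_j$ count the shared neighbors of $F\cap R_j$ that are also neighbors of $F_{\le j-1}$. Then $Z(F)=\sum_jZ_j$.

Suppose that $I-W<j\le I$ and that (3) holds at $j-1$. Then $F_{\le j-1}$ has at least $(D-T)\sigma n_{j-1}$ shared neighbors. Given the earlier levels, $Z_j$ is hypergeometric with mean at least $k_j(D-T)\sigma/t$.

By Hoeffding [16, Theorem 4], a continuous convex function of a sample sum has expectation without replacement at most its expectation with replacement. Hence
$$\mathbb E[\epsilon^{Z_j}\mid\text{earlier levels}]\le\exp\bigl(-(1-\epsilon)k_j(D-T)\sigma/t\bigr).$$
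The levels up to $I-W$ contain at most $tn_I/(\epsilon A^2)=o(M)$ pages. Taking conditional expectations one level at a time therefore gives
$$\mathbb E\bigl[\epsilon^{Z(F)}\mathbf 1_{(3)}\bigr]\le\exp\Bigl(-(1-o(1))\frac{1-\epsilon}{1+\epsilon}A\sigma M\Bigr)\le e^{-(1-2\epsilon)A\sigma M}.$$
Now use Markov's inequality and $\epsilon^2\ln(1/\epsilon)\le\epsilon$. The probability that (3) holds and $Z(F)\le\epsilon^2A\sigma M$ is at most
$$e^{-(1-3\epsilon)A\sigma M}\le A^{-(1+\epsilon/2)M}.$$
Since $|R_{\le I}|\le tn_I/\epsilon$, there are at most $(et/(\epsilon\sigma))^M\le A^M$ choices of $F$. As $M\to\infty$ with $n$, a union bound proves the claim.

**Every subgraph fails some target.** Fix a graph satisfying the claim. Suppose a feasible $H$ has $|X_j|\ge\delta n_j$ for all $j\le T$. Pages of $X_T$ have loss at most $T$, so every subset of $X_T$ satisfies (3).

First take $\sigma=\delta\ln^2A$. Suppose $|X_T\cap R_{\le j}|\ge\sigma n_j$ for all $W\le j\le2W$. Then the first $\lceil\sigma n_{2W}\rceil$ pages of $X_T$, in order of level, form a $(\sigma,2W)$-set. By the claim, their average loss exceeds $\epsilon^2\ln^3A>T$, which is impossible. So some $J\in[W,2W]$ has
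$$|X_T\cap R_{\le J}|<\delta n_J\ln^2A.\tag{4}$$

Next put $I=J+\lceil4\log_t\ln A\rceil\le T$. Let $F$ consist of the first $\lceil\delta n_I\rceil$ pages of $X_I$, in order of level. It is a $(\delta,I)$-set, because $X_j\subseteq X_I\cap R_{\le j}$ for $j\le I$.

By (4), at most $|F|/\ln^2A$ pages of $F$ lie in $R_{\le J}$, and each has loss at most $T$. The other pages have loss at most $I-J$. The average loss in $F$ is thus $O_\epsilon(\ln\ln A)$. The claim says that it exceeds $\epsilon^2\ln A$, a contradiction.

Every feasible $H$ therefore has $N_{A-j}(H)<\delta\,\mathrm{OPT}_{A-j}$ for some $j$. Letting $n\to\infty$ gives $\rho_1(A)\ge1/\delta$, and $\epsilon$ can be arbitrarily small. ∎

### 5.6 A Known Target and a Growing Catalog

Suppose now that $a$ is known, pages arrive in a given order, and links are never withdrawn. Call a feasible $H$ *$\rho$-incremental* if, for every prefix $R'$ of $R$, at least $\lfloor\mathrm{OPT}_a(G[L,R'])/\rho\rfloor$ pages of $R'$ have degree at least $a$ in $H$. The output of the greedy algorithm of [1] is $(a+1)$-incremental.

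**Corollary 12.** *Over all graphs and orders, the best incremental factor is $\Theta(c(a^{1/c}-1))$ for $c,a\ge2$, and $(1+o(1))a/\ln a$ for $c=1$ as $a\to\infty$. For $c\ge2$, a deterministic one-pass algorithm attains this order.*

*Proof.* Put $A=a$. For $c\ge2$, run only phase $a$ of Algorithm 1. The proof of Theorem 1 applies after every prefix. For $c=1$, repeat the proof of Theorem 2, taking $F_i$ to be a packing of $\rho t^i$ $a$-stars in the shortest prefix that contains one.

For the lower bounds, take the layered graphs of Theorems 5, 9 and 11. Order the pages by level, and add private neighbors until every page has degree $A$. The prefix ending with level $j$ can bring all of that level to degree $A$. Conversely, a page of this prefix that reaches degree $A$ keeps all its original links, so it belongs to $X_j$ in the original graph. The three proofs compare $|X_j|$ with the size of level $j$, so they apply unchanged. ∎

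## 6 Summary and Future Work

We have determined how far the worst-case guarantee of [1] can be improved when one subgraph must serve every target, or every prefix of the catalog. With two or more links per page, adding prices to the greedy algorithm is optimal up to an absolute constant. With one link, unlimited computation saves a factor of $(1+o(1))\ln A$ over the greedy bound and no more.

The polynomial lower bounds are asymptotic, and their constants are large. For the range $a\le5$ reported in [1], the informative bound is Theorem 5: no method can always secure more than $60/137\approx44\%$ of the optimum for all five targets.

Three questions remain. The first is the leading constant of $\rho_c(A)$ for fixed $c\ge2$. The second is the logarithmic gap between Theorems 3 and 10. The third is the cost of an unknown target on the random graph models of [1].
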